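\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}
\newcommand{\head}[1]{\vspace{4mm}\noindent\textbf{#1}}
\title{Gaussian approximation of scale mixtures\\ by the inequality of the means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be the density of $ZV^{1/2}$, where $Z\sim N(0,1)$ and $V>0$ are independent. Letac and Massam proved that exactly one centered normal density is closest to $f$ in $L^2(\R)$, and gave an equation for its variance. We deduce their theorem from the arithmetic-geometric mean inequality for three numbers, without Fourier transforms or derivatives. The same argument applies to scalar mixtures in $\R^n$. When $V$ is a random matrix, we show that uniqueness can fail.

\noindent\textsc{Keywords:} Gaussian scale mixture, $L^2$ approximation, arithmetic-geometric mean inequality.
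\newline\textsc{AMS Classification MSC2020:} Primary 62E17, Secondary 62H10.
\end{abstract}

\section{Introduction}

Let $\mathcal P$ be the cone of positive definite matrices of order $n$, and for $t\in\mathcal P$ let $\varphi_t$ be the density of $N(0,t)$. If $V$ is a random element of $\mathcal P$ with law $\mu$, independent of $Z\sim N(0,I_n)$, then the Gaussian scale mixture $V^{1/2}Z$ has density
\begin{equation}\label{MIX}
f(x)=\E(\varphi_V(x)).
\end{equation}
Letac and Massam (2020) look for the $t_0\in\mathcal P$ which minimizes
$$I_V(t)=\int_{\R^n}[f(x)-\varphi_t(x)]^2dx.$$
Their main theorem says that for $n=1$ and $f\in L^2(\R)$ this $t_0$ exists, is unique, solves an explicit equation and is at most $\E(V)$. The purpose of this note is to give a simpler proof. We start from a solution of the equation and compare it directly with any other $t$.

Section 2 recalls the one integral that we need and describes the earlier proofs. Section 3 proves the theorem, with one misprinted constant corrected. In Section 4 we turn to $n\geq2$. The same argument treats the case where $V$ is a random multiple of $I_n$. For general $V$ we shorten the known existence proof and give an example where $t_0$ is not unique. Our main tool is the arithmetic-geometric mean (AM-GM) inequality.

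\section{The $L^2$ distance between mixtures: a review}

Since $\varphi_b$ is even and since variances add under convolution,
\begin{equation}\label{PROD}
\int_{\R^n}\varphi_a(x)\varphi_b(x)dx=(\varphi_a*\varphi_b)(0)=\varphi_{a+b}(0)=\frac{1}{\sqrt{(2\pi)^n\det(a+b)}}.
\end{equation}
This is the standard way to compute $L^2$ distances between normal mixtures: see Marron and Wand (1992) or Scott (2001).

Letac and Massam (2020, Theorem 3.1) use instead the Plancherel theorem to write $I_V$ in terms of the Laplace transform of $\mu$. They differentiate under the integral sign, evaluate the result by gamma integrals, and differentiate an auxiliary function to see that $I_V'$ changes sign only once. For $\mu$ with two atoms, Teixeira, de Oliveira and de Gusm\~ao (2026, Theorem 4(a)) get $I_V'$ from \eqref{PROD} and then study its sign. Their argument extends to any $\mu$ once differentiation under the expectation is justified, and it is the shortest earlier route that we know.

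We keep \eqref{PROD}, as well as the use of Jensen's inequality by Letac and Massam for the bound $t_0\leq\E(V)$. The computation of the derivative, its justification and the monotonicity argument are all replaced by the inequality \eqref{CUBIC} between two cubic polynomials. This inequality is classical. It is a case of the superadditivity of the geometric mean, often named after Huygens or Mahler: see Hardy, Littlewood and P\'olya (1934, Chapter II). We have not seen it applied to the present problem.

\section{The normal approximation in dimension one}

Here $n=1$. Throughout, $V_1$ denotes an independent copy of $V$.

\head{Theorem 3.1} (Letac and Massam). Let $\mu$ be any probability on $(0,\infty)$ and let $f$ be given by \eqref{MIX}.
\begin{enumerate}
\item The density $f$ belongs to $L^2(\R)$ exactly when $\E((V+V_1)^{-1/2})<\infty$. We assume this condition in the other parts.
\item The function $I_V$ has one and only one minimizer $t_0=t_0(\mu)$ on $(0,\infty)$.
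\item The equation
\begin{equation}\label{SOLVE}
\E\left(\frac1{(1+Vy)^{3/2}}\right)=\frac1{2^{3/2}}
\end{equation}
has exactly one positive solution, namely $y=1/t_0$. For $\lambda>0$, the minimizer of $I_{\lambda V}$ is $\lambda t_0$.
\item We have $I_{\lambda V}(\lambda t_0)=I_V(t_0)/\sqrt\lambda$ and
$$I_V(t_0)=\frac1{\sqrt{2\pi}}\left(\E\left(\frac1{\sqrt{V+V_1}}\right)-2\E\left(\frac1{\sqrt{V+t_0}}\right)+\frac1{\sqrt{2t_0}}\right).$$
\item We have $t_0\leq\E(V)$, strictly unless $V$ is almost surely constant.
\end{enumerate}

\head{Proof.} Tonelli's theorem and \eqref{PROD} give
$$\int_\R f^2=\E\left(\int_\R\varphi_V\varphi_{V_1}\right)=\frac1{\sqrt{2\pi}}\,\E\left(\frac1{\sqrt{V+V_1}}\right),$$
which proves part 1. Expanding the square in $I_V(t)$, we get in the same way
\begin{equation}\label{DIST}
\sqrt{2\pi}\,I_V(t)=\E\left(\frac1{\sqrt{V+V_1}}\right)-J(t),\qquad
J(t)=\E\left(\frac2{\sqrt{V+t}}\right)-\frac1{\sqrt{2t}}.
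\end{equation}

By bounded convergence, the left side of \eqref{SOLVE} goes continuously from $1$ to $0$ as $y$ goes from $0$ to $\infty$. Hence \eqref{SOLVE} has a positive solution. Let $1/t_0$ be any such solution, so that $\E((V+t_0)^{-3/2})=(2t_0)^{-3/2}$.

Given $t>0$, define $c>0$ by $tc^2=t_0^3$. The AM-GM inequality for the triples $(t,c,c)$ and $(tc,tc,c^2)$ gives $t+2c\geq3t_0$ and $2tc+c^2\geq3t_0^2$. Thus for $v>0$
\begin{equation}\label{CUBIC}
(v+t)(v+c)^2=v^3+(t+2c)v^2+(2tc+c^2)v+t_0^3\ \geq\ (v+t_0)^3,
\end{equation}
with equality if and only if $t=t_0$. Since $2c/(2t_0)^{3/2}=1/\sqrt{2t}$, it follows that
$$J(t)\leq\E\left(\frac{2(V+c)}{(V+t_0)^{3/2}}\right)-\frac1{\sqrt{2t}}=\E\left(\frac{2V}{(V+t_0)^{3/2}}\right).$$
The last expression is finite and does not depend on $t$, and equality holds if and only if $t=t_0$. So $t_0$ is the unique minimizer of $I_V$. As $1/t_0$ was an arbitrary positive solution of \eqref{SOLVE}, that solution is unique too. Parts 2, 3 and 4 follow, since \eqref{DIST} shows that $I_{\lambda V}(\lambda t)=I_V(t)/\sqrt\lambda$ for all $t$.

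For part 5 we may suppose that $\E(V)<\infty$. Jensen's inequality in \eqref{SOLVE} gives $(1+\E(V)/t_0)^{-3/2}\leq2^{-3/2}$, that is $t_0\leq\E(V)$, and it is strict for nonconstant $V$.\hfill$\square$

\head{Remarks.}
\begin{enumerate}
\item In part 4, Letac and Massam print the factor $\sqrt{2/\pi}$, which is twice too large. Their own Plancherel computation also leads to $1/\sqrt{2\pi}$.
\item The choice of $c$ has a simple reason. We want to bound $(v+t)^{-1/2}$ by an affine function of $t^{-1/2}$, so that the term $1/\sqrt{2t}$ of $J$ can cancel. Inequality \eqref{CUBIC} gives such a bound, exact at $t=t_0$, and \eqref{SOLVE} is the condition for the cancellation.
\end{enumerate}

\head{Example 1.} Let $\mu$ be the uniform law on $(0,1)$. With $r=\sqrt{1+y}$, equation \eqref{SOLVE} becomes $r(r+1)=4\sqrt2$. Hence $r=\frac12(\sqrt{1+16\sqrt2}-1)$ and $t_0=1/(r^2-1)\approx0.36678$, the numerical value given by Letac and Massam.

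\section{The normal approximation in the Euclidean case}

Let now $n$ be arbitrary. As above, \eqref{PROD} and Tonelli's theorem give
$$(2\pi)^{n/2}\int_{\R^n}f^2=\E\left(\frac1{\sqrt{\det(V+V_1)}}\right)=:M.$$
So $f\in L^2(\R^n)$ if and only if $M<\infty$, which we assume in this section. Then
$$(2\pi)^{n/2}I_V(t)=M-J(t),\qquad J(t)=\E\left(\frac2{\sqrt{\det(V+t)}}\right)-\frac1{\sqrt{\det(2t)}}.$$

\subsection{Scalar mixtures}

The next statement contains Proposition 5.3 of Letac and Massam (2020). Their proof relies on a general existence theorem and on a study of the critical points, neither of which is needed here.

\head{Proposition 4.1.} Let $V=\Lambda I_n$, where $\Lambda>0$ is a random scalar. There is a unique $\tau>0$ such that $\E((1+\Lambda/\tau)^{-1-n/2})=2^{-1-n/2}$, and $\tau I_n$ is the unique minimizer of $I_V$ on $\mathcal P$.

\head{Proof.} A solution exists by continuity, as for \eqref{SOLVE}; let $\tau$ be any solution. For $t\in\mathcal P$ with eigenvalues $t_1,\ldots,t_n$, define $c>0$ by $c^2\det t=\tau^{n+2}$. The numbers $t_1,\ldots,t_n,c,c$ have geometric mean $\tau$. By AM-GM their $k$th elementary symmetric function is at least $\binom{n+2}{k}\tau^k$, and equality for $k=1$ forces $t=\tau I_n$. Thus for $\lambda>0$
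$$(\lambda+c)^2\det(\lambda I_n+t)\geq(\lambda+\tau)^{n+2},$$
with equality if and only if $t=\tau I_n$. Since $2c/(2\tau)^{1+n/2}=1/\sqrt{\det(2t)}$, we get
$$J(t)\leq\E\left(\frac{2(\Lambda+c)}{(\Lambda+\tau)^{1+n/2}}\right)-\frac1{\sqrt{\det(2t)}}=\E\left(\frac{2\Lambda}{(\Lambda+\tau)^{1+n/2}}\right)<\infty,$$
with the same case of equality. So $\tau I_n$ is the unique minimizer, and in particular $\tau$ is unique.\hfill$\square$

\subsection{Matrix mixtures: existence and nonuniqueness}

For completeness we also prove the existence statement of Letac and Massam (2020, Theorem 5.2). The idea of using compactness in the variable $y=t^{-1}$ is theirs. We carry it out on the closed cone $\overline{\mathcal P}$ of positive semidefinite matrices.

\head{Theorem 4.2.} The function $I_V$ has a minimizer on $\mathcal P$, and every minimizer $t$ satisfies
\begin{equation}\label{CRIT}
\E\left(\frac{(V+t)^{-1}}{\sqrt{\det(V+t)}}\right)=\frac{(2t)^{-1}}{\sqrt{\det(2t)}}.
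\end{equation}

\head{Proof.} For $y\in\overline{\mathcal P}$ put
$$G(y)=\E\left(\det(I_n+Vy)^{-1/2}\right),\qquad H(y)=\sqrt{\det y}\,\left(2G(y)-2^{-n/2}\right),$$
so that $J(t)=H(t^{-1})$. The eigenvalues of $Vy$ are nonnegative, whence
$$\det(I_n+Vy)\geq1+\tr(Vy)\geq1+\lambda_{\min}(V)\tr y,$$
where $\lambda_{\min}(V)>0$ is the least eigenvalue of $V$. By bounded convergence, $G$ is continuous and tends to $0$ as $\tr y\to\infty$. Also $G(0)=1$. Thus $H$ is continuous, nonpositive outside a compact set, zero at singular $y$, and positive at $\varepsilon I_n$ for small $\varepsilon>0$. It therefore attains its maximum at a point of $\mathcal P$.

The gradient of $t\mapsto\det(v+t)^{-1/2}$ is $-\frac12\det(v+t)^{-1/2}(v+t)^{-1}$. Its operator norm is at most its value for $v=0$, which is locally bounded in $t$. We may therefore differentiate $J$ under the expectation, and $\nabla J(t)=0$ is \eqref{CRIT}.\hfill$\square$

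\vspace{4mm}
In a remark following their Theorem 5.2, Letac and Massam expect the minimizer to be unique. When the components have different means, competing minima are known to occur in $L^2$ approximation: see D'Ortenzio and Manes (2021) and Teixeira, de Oliveira and de Gusm\~ao (2026). We end by showing that they also occur for centered components.

\head{Example 2.} Let $n=2$, and let $V$ take each of the values
$$v_1=\diag(24,1/24),\qquad v_2=\diag(1/24,24)$$
with probability $1/2$. The density $f$ is unchanged when we exchange the two coordinates or reverse the sign of one of them. A unique minimizer would have the same symmetries, so it would be of the form $\tau I_2$. Since $\det(v_i+\tau I_2)>24\tau$,
$$J(\tau I_2)<\frac1{\sqrt{6\tau}}-\frac1{2\tau}=\frac1{12}-\frac12\left(\frac1{\sqrt\tau}-\frac1{\sqrt6}\right)^2\leq\frac1{12}.$$
On the other hand, dropping the contribution of $v_2$ gives
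$$J(2v_1)>\frac1{\sqrt{\det(3v_1)}}-\frac1{\sqrt{\det(4v_1)}}=\frac13-\frac14=\frac1{12}.$$
So no multiple of $I_2$ is a minimizer. With Theorem 4.2, this shows that $I_V$ has at least two minimizers and that \eqref{CRIT} has at least two solutions.

\section{References}

\noindent\textsc{D'Ortenzio, A. and Manes, C.} (2021) Consistency issues in Gaussian mixture models reduction algorithms. arXiv 2104.12586.

\vspace{3mm}\noindent\textsc{Hardy, G. H., Littlewood, J. E. and P\'olya, G.} (1934) \textit{Inequalities}, Cambridge University Press.

\vspace{3mm}\noindent\textsc{Letac, G. and Massam, H.} (2020) Gaussian approximation of Gaussian scale mixtures. \textit{Kybernetika} \textbf{56}, 1063--1080. Our citations follow the version arXiv 1810.02036.

\vspace{3mm}\noindent\textsc{Marron, J. S. and Wand, M. P.} (1992) Exact mean integrated squared error. \textit{Ann. Statist.} \textbf{20}, 712--736.

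\vspace{3mm}\noindent\textsc{Scott, D. W.} (2001) Parametric statistical modeling by minimum integrated square error. \textit{Technometrics} \textbf{43}, 274--285.

\vspace{3mm}\noindent\textsc{Teixeira, P. B. C., de Oliveira, \^A. T. and de Gusm\~ao, F. R. S.} (2026) Label symmetry, canonical parametrization and the homoscedastic restriction in two-component Gaussian mixtures. arXiv 2612.11344.

\end{document}
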